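# Agreement Implies Accuracy for Affiliated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian experts who talk until they agree may agree on the wrong value. Frongillo, Neyman and Waggoner ruled this out for two experts whose signals are substitutes. We rule it out for *affiliated* signals, the standard model of auction theory, in which signals can be strongly complementary. After any public conversation, an expert's expected distance from the pooled estimate is at most twice the sum of her expected distances from the other experts. Our main theorem removes the number of experts from the bound. If the experts are within $\delta$ of one another, then each has squared error within $O(k\delta\log\frac1{k\delta})$ of the best protocol that adaptively consults $k$ of them. This is optimal up to the logarithm. When messages travel privately along a network, agreement implies accuracy if and only if the network is a star. Finally, we treat strategic traders. In every equilibrium of a prediction market with a suitable fee, the price comes within $\alpha$ of the error of the best $k$-expert protocol, using $O(k^2/\alpha^2)$ trades in expectation, however many traders there are.

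## 1. Introduction

Alice and Bob are appraising an oil field. Alice has studied the seismic surveys, and Bob the records of nearby wells. They trade estimates until the estimates are close, and then report the result. Should anyone believe it?

Aumann [Aum76] showed that Bayesians with a common prior cannot hold different posteriors once these are common knowledge. Aaronson [Aar05] showed that approximate agreement takes a number of bits that does not depend on how much they know. Neither theorem says that the shared estimate is any good. If the quantity of interest is the XOR of two independent fair bits, one held by each expert, then both report $\frac12$, although together they know the answer.

Frongillo, Neyman and Waggoner [FNW21] asked which assumptions exclude such a false consensus. They proved that a diminishing-returns condition, *rectangle substitutes*, does so for two experts following a deterministic protocol. They then asked when self-interested traders in a market would follow a protocol that leads to accurate beliefs.

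Rectangle substitutes excludes even mild complementarity. Suppose that the field is productive only if it has both a source rock and a seal, that these are independent, and that each expert knows about one of them. Then the condition fails. In fact, independent signals satisfy it only if the pooled estimate is a sum of one term per expert.

Our oil field still differs from XOR in one respect: good news stays good news, whatever the other expert knows. Milgrom and Weber [MW82a] formalized this property as *affiliation*. We show that it makes agreement accurate for any number of experts, for randomized protocols, and for strategic traders.

### 1.1 Overview of approach and results

In Section 3 we prove that **under affiliation, inaccuracy is at most linear in disagreement**. If $a_i$ is expert $i$'s final expectation and $\mu$ is the expectation given all signals, then
$$\mathbb E|\mu-a_1|\le 2\sum_{i\ne1}\mathbb E|a_i-a_1|.$$
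The proof measures the value of a signal by a mean absolute difference instead of a variance. With this measure, affiliated signals are substitutes on every rectangle. The result carries over to every Bregman divergence with a continuous generator.

That bound grows with the number $n$ of experts, and it must. In Section 4 we prove our main theorem, which does not involve $n$: **experts who agree are nearly as accurate as any protocol that consults $k$ of them**. The competing protocol may choose its experts adaptively and learn everything they know. Disagreement well below $1/k$ suffices, and this threshold is optimal. The experts need only agree with each other; their shared estimate need not be apparent from the conversation.

Section 5 asks whether the conversation must be public. **With private messages along the edges of a network, agreement implies accuracy exactly when the network is a star.**

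Section 6 gives an answer to the market question. Equilibrium play, bluffs included, is a randomized public protocol, so our results apply to it. We show that **every equilibrium of a market scoring rule with a small fee, or with discounting, yields accurate prices**. The expected number of trades under a fee is bounded independently of the number of traders, and the market maker need not know the prior.

### 1.2 Related Work

The closest work is [FNW21], where $\epsilon$-agreement gives $10\epsilon^{1/3}$-accuracy. Kong and Schoenebeck [KS22] treat many experts whose signals are independent conditional on the outcome. For a binary outcome this is a special case of affiliation. Collina et al. [CGG+25] compare agreement protocols with benchmark classes that satisfy a weak-learning condition, such as bounded linear predictors. Our benchmarks are arbitrary functions of adaptively chosen signals.

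Two of our tools come from elsewhere. Our measure of value is the profit of an informed bidder facing uninformed rivals [EMW83]. Lemma 3.2 is a form of the result that publishing affiliated information reduces this profit [MW82b; Mil04, Chapter 5]. We prove the form we need, and claim only its connection to agreement. Lemma 4.3 uses the coupling with which Duminil-Copin, Raoufi and Tassion [DRT19] extended the decision-tree inequality of [OSSS05] to dependent bits; see [MP26] for a multi-valued version. Blanc, Lange and Tan [BLT20] apply such inequalities to learning monotone functions under product distributions. In our language, these inequalities compare the experts with an uninformed observer. To compare experts with each other, we start the two sides of the coupling at different values of one expert's signal.

Ostrovsky [Ost12] proved that *separable* securities aggregate information in the limit in every equilibrium, for every prior. We borrow his comparison between a trader's continuation value and her immediate profit. We restrict the prior, allow non-separable securities, and obtain explicit bounds. Discounted markets are due to Dimitrov and Sami [DS08], whose convergence rate depends on the information structure. Chen and Waggoner [CW16] relate immediate revelation to substitutes and maximal delay to complements.

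## 2. Preliminaries

### 2.1 Information Structures

There are $n$ experts. Expert $i$ sees a signal $\sigma_i$ from a finite, totally ordered set. None of our bounds depends on the sizes of these sets. The profile $\sigma$ has distribution $P$, and the experts wish to estimate a random variable $Y\in[0,1]$.

For $A\subseteq[n]$, write $\mu_A=\mathbb E[Y\mid\sigma_A]$. We abbreviate $\mu_i=\mu_{\{i\}}$ and $\mu=\mu_{[n]}$. We write $x_+=\max(x,0)$, and use $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

**Definition 2.1.** The information structure is *affiliated* if
$$P(x\vee y)\,P(x\wedge y)\ge P(x)\,P(y)\quad\text{for all }x,y,$$
and $\mu$ is nondecreasing on the support of $P$.

Standard examples include the following.

- The signals are independent and $Y$ is any nondecreasing function of them.
- The signals are independent given an ordered hidden state, they have monotone likelihood ratios, and $Y$ is nondecreasing in the state and the signals.
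- $Y$ is binary and the signals are independent given $Y$. Here the signals may be arbitrarily complicated, since we can order them by likelihood ratio.

Affiliation and rectangle substitutes are incomparable. The oil field satisfies only the former. For the reverse, take two fair bits that are almost always equal. Let $Y$ be $\frac13$ at $(0,0)$, $\frac23$ at $(1,1)$, and $1$ elsewhere.

### 2.2 Agreement Protocols

A *protocol* has finitely many steps. At each step, the transcript so far determines whether to stop and, if not, who speaks. The speaker draws a real-valued message from a distribution that depends on her signal and the transcript. Except in Section 5, everyone hears every message.

Let $H$ be the final transcript. Expert $i$'s expectation is $a_i=\mathbb E[Y\mid\sigma_i,H]$. As in [FNW21], Charlie is an observer who sees only the transcript. His expectation is $m=\mathbb E[Y\mid H]$.

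**Definition 2.2.** The *disagreement* at the end of a protocol is
$$\delta=\mathbb E\Big[\max_{i,j}\ \mathbb E\big[|a_i-a_j|\,\big|\,H\big]\Big].$$

### 2.3 Accuracy

Let $G$ be continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$. Its Bregman and Jensen–Bregman divergences are
$$D_G(y\|x)=G(y)-G(x)-(y-x)G'(x),\qquad \mathrm{JB}_G(x,y)=\tfrac{G(x)+G(y)}2-G\big(\tfrac{x+y}2\big),$$
with $D_G(x\|x)=0$ at the endpoints. Taking $G(x)=x^2$ gives squared distance, and negative entropy gives KL divergence.

Expert $i$ is *$\epsilon$-accurate* if $\mathbb E D_G(\mu\|a_i)\le\epsilon$. The experts *$\epsilon$-agree* if the expression in Definition 2.2, with $\mathrm{JB}_G(a_i,a_j)$ in place of $|a_i-a_j|$, is at most $\epsilon$. For two experts these are the definitions of [FNW21].

We say that $b$ *refines* $a$ if both are conditional expectations of $Y$ and $b$ conditions on more information. In that case the Pythagorean theorem [FNW21, Section 4.1] gives
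$$\mathbb E D_G(Y\|a)=\mathbb E D_G(Y\|b)+\mathbb E D_G(b\|a).$$
To handle all $G$ at once, define the *regret*
$$R_z(b,a)=\mathbb E(b-z)_+-\mathbb E(a-z)_+,\qquad R(b,a)=\sup_{z\in[0,1]}R_z(b,a).$$
Thus $R_z$ is the value of knowing $b$ rather than $a$ when deciding whether to buy $Y$ at price $z$. Also define
$$\omega_G(\rho)=\int_{(0,1)}\min(\rho,z,1-z)\,dG'(z).$$
For $\rho\le\frac12$ this equals $G(0)-G(\rho)+G(1)-G(1-\rho)$. It is continuous, nondecreasing, and zero at zero. It is at most $2\rho$ for squared distance, and $O(\rho\log\frac1\rho)$ as $\rho\to0$ for KL divergence.

**Proposition 2.3.** Suppose that $b$ refines $a$.

1. Both $\mathbb E(b-a)^2$ and $R(b,a)$ are at most $\mathbb E(b-a)_+=\frac12\mathbb E|b-a|$.
2. $\mathbb E D_G(b\|a)\le\omega_G(R(b,a))$.

### 2.4 Closure Properties

We rely on the following standard facts. Appendix A proves them, along with Proposition 2.3.

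**Proposition 2.4.** Consider an affiliated structure, and let $\phi,\psi$ be nondecreasing on its support.

1. The structure remains affiliated after conditioning on an event about a single signal, or on the transcript of a protocol.
2. It remains affiliated if each signal is replaced by a nondecreasing function of itself.
3. $\mathbb E[\phi(\sigma)\mid\sigma_A]$ is nondecreasing in $\sigma_A$.
4. $\mathrm{Cov}(\phi(\sigma),\psi(\sigma))\ge0$.

## 3. Results for a Fixed Number of Experts

### 3.1 Agreement Implies Accuracy

**Theorem 3.1.** For every affiliated structure and every protocol,
$$\mathbb E|\mu-a_1|\le2\sum_{i=2}^n\mathbb E|a_i-a_1|.$$
Consequently $\mathbb E(\mu-a_1)^2\le(n-1)\delta$, and $\mathbb E D_G(\mu\|a_1)\le\omega_G((n-1)\delta)$ for every $G$.

For $i\notin A$, let $\sigma_i'$ be an independent copy of $\sigma_i$ conditional on $\sigma_A$. Define the *rent* of $i$ given $A$ by
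$$\Gamma(i\mid A)=\mathbb E\big(\mu_{A\cup i}(\sigma_A,\sigma_i)-\mu_{A\cup i}(\sigma_A,\sigma_i')\big)_+.$$
Jensen's inequality, applied to the average over $\sigma_i'$, gives
$$\mathbb E(\mu_{A\cup i}-\mu_A)_+\le\Gamma(i\mid A).\tag{1}$$
The theorem rests on the following lemma.

**Lemma 3.2.** In an affiliated structure, for $i\notin A$:

1. $\Gamma(i\mid A)\le\mathbb E|\mu_i-g(\sigma_A)|$ for every function $g$.
2. $\Gamma(i\mid A)\le\Gamma(i\mid\emptyset)$.

We derive the theorem first.

*Proof of Theorem 3.1.* Condition on $H$. The resulting structure is affiliated, and its $\mu_i$ is $a_i$. In this structure, reveal the signals one at a time. By (1) and Lemma 3.2(1) with $g=\mu_1$,
$$\mathbb E(\mu-\mu_1)_+\le\sum_{i=2}^n\mathbb E(\mu_{[i]}-\mu_{[i-1]})_+\le\sum_{i=2}^n\Gamma(i\mid[i-1])\le\sum_{i=2}^n\mathbb E|\mu_i-\mu_1|.$$
Average over $H$ and apply Proposition 2.3. ∎

*Proof of Lemma 3.2.* Let $r(x_A,x_i)=\mathbb E[\operatorname{sgn}(x_i-\sigma_i)\mid\sigma_A=x_A]$. Suppose that $f(x_A,x_i)$ is nondecreasing in $x_i$. Since $\sigma_i$ and $\sigma_i'$ are exchangeable given $\sigma_A$,
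$$\mathbb E\big(f(\sigma_A,\sigma_i)-f(\sigma_A,\sigma_i')\big)_+=\mathbb E\big[f(\sigma_A,\sigma_i)\operatorname{sgn}(\sigma_i-\sigma_i')\big]=\mathbb E[fr].$$
Apply this to $f=\mu_{A\cup i}$ and to $f=\mu_i$, and subtract:
$$\Gamma(i\mid A)-\mathbb E\big(\mu_i(\sigma_i)-\mu_i(\sigma_i')\big)_+=\mathbb E[(\mu_{A\cup i}-\mu_i)r]=\mathbb E\big[\mathrm{Cov}(\mu_{A\cup i},r\mid\sigma_i)\big].$$
For fixed $\sigma_i$, Proposition 2.4(3) shows that $\mu_{A\cup i}$ is nondecreasing in $\sigma_A$ and $r$ is nonincreasing in $\sigma_A$. By parts (1) and (4), the covariance is at most zero. Hence
$$\Gamma(i\mid A)\le\mathbb E\big(\mu_i(\sigma_i)-\mu_i(\sigma_i')\big)_+.\tag{2}$$

The right side of (2) is at most $\mathbb E(\mu_i(\sigma_i)-g)_++\mathbb E(g-\mu_i(\sigma_i'))_+=\mathbb E|\mu_i-g|$. This proves the first claim.

The right side of (2) also equals $\int_0^1\mathbb E[q_z(1-q_z)]\,dz$, where $q_z=\Pr[\mu_i>z\mid\sigma_A]$. By concavity this is at most $\int_0^1\mathbb E q_z\,(1-\mathbb E q_z)\,dz=\Gamma(i\mid\emptyset)$. ∎

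**Corollary 3.3.** For every $G$ and $n$, experts with affiliated signals who $\epsilon$-agree are $o(1)$-accurate as $\epsilon\to0$, uniformly over structures and protocols. They are $2(n-1)\sqrt\epsilon$-accurate for squared distance, and $O(n\sqrt\epsilon\log\frac1\epsilon)$-accurate for KL divergence.

*Proof.* For $0<r\le1$, let $\theta(r)>0$ be the minimum of $\mathrm{JB}_G(x,y)$ over $|x-y|\ge r$. Then $|x-y|\le r+\mathrm{JB}_G(x,y)/\theta(r)$, so $\delta\le r+\epsilon/\theta(r)$. In the two named cases $\mathrm{JB}_G(x,y)\ge(x-y)^2/4$, so $\delta\le2\sqrt\epsilon$. Now apply Theorem 3.1. ∎

Unlike the corresponding result of [FNW21], this needs no approximate triangle inequality.

**Remark 3.4.** Theorem 3.1 is tight up to a factor of two. Let $Y$ be the OR of $n$ independent bits of mean $q$, and let nobody speak. As $q\to0$, we have $\mathbb E|a_i-a_1|\sim2q$ and $\mathbb E|\mu-a_1|\sim2(n-1)q$.

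### 3.2 Affiliation as a Substitutes Condition

Lemma 3.2(2) is the substitutes inequality of [FNW21], with rent in place of the reduction in squared error. It characterizes affiliated priors, as we show in Appendix B.

**Proposition 3.5.** A prior $P$ with full support satisfies the inequality in Definition 2.1 if and only if the following holds. For every nondecreasing $Y=f(\sigma)$ and all $i\ne j$, we have $\Gamma(i\mid\{j\})\le\Gamma(i\mid\emptyset)$ conditional on every nonempty rectangle $S_1\times\dots\times S_n$.

## 4. Results for Arbitrarily Many Experts

In a large crowd, much information can be spread so thinly that nobody disagrees noticeably. The next theorem shows that agreement misses only such information: no further conversation with a few experts can add much.

Let $\varphi(x)=x\ln(e/x)$ for $0<x\le1$, with $\varphi(0)=0$ and $\varphi(x)=1$ for $x>1$. This function is concave and nondecreasing.

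**Theorem 4.1.** Suppose that a protocol on an affiliated structure ends with disagreement $\delta$. Continue with any protocol in which, on every run, at most $k$ experts other than expert 1 speak. Let $b$ be expert 1's expectation afterwards. Then
$$\mathbb E|b-a_1|\le4\sqrt{k\delta}\qquad\text{and}\qquad R(b,a_1)\le\varphi(2k\delta).$$

Let $\mathrm{opt}_k$ be the infimum of $\mathbb E D_G(Y\|\mathbb E[Y\mid H'])$, where $H'$ is the transcript of a protocol with at most $k$ distinct speakers on every run. The speakers may be chosen adaptively, and their messages may be arbitrarily long.

**Corollary 4.2.** If experts with affiliated signals have disagreement $\delta$, then for every $i$, $k$ and $G$,
$$\mathbb E D_G(Y\|a_i)\le\mathrm{opt}_k+\omega_G(\varphi(2k\delta)).$$
For squared distance and $2k\delta\le1$, the last term is at most $4k\delta\ln\frac{e}{2k\delta}$.

*Proof.* Take $i=1$ and run the competing protocol as the continuation. Then $b$ refines both $a_1$ and $\mathbb E[Y\mid H']$. Apply the Pythagorean theorem, Theorem 4.1 and Proposition 2.3(2). ∎

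The difficulty in Theorem 4.1 is adaptivity. Lemma 3.2 says that each rent is small on average, but a protocol can consult an expert just when her signal has become important.

A *query plan* examines the signals of distinct experts $i_1,\dots,i_K\in\{2,\dots,n\}$ in turn. Each choice, including the choice to stop, is a function of the signals examined so far. Write $A_t=\{1,i_1,\dots,i_t\}$. Let $\Gamma_s$ denote rent in the structure conditioned on $\sigma_1=s$.

**Lemma 4.3.** In an affiliated structure, let $s\le s'$ be values of $\sigma_1$ of positive probability. For every query plan,
$$\mathbb E\big[(\mu_{A_K}-\mu_1(s'))_+\,\big|\,\sigma_1=s\big]\le\mathbb E\Big[\sum_{t=1}^K\Gamma_{s'}(i_t\mid A_{t-1})\,\Big|\,\sigma_1=s\Big].$$

On the right, each $\Gamma_{s'}(i\mid A)$ is a number, and only its arguments are random. The plan chooses its experts under $s$, while their rents are evaluated under $s'$. We can therefore average over $s'$ without affecting which experts are chosen. The lemma is proved in Appendix C; here we deduce the theorem.

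*Proof of Theorem 4.1.* Condition on the first transcript $H$, so that $a_i=\mu_i$. Let $d=\max_i\mathbb E|\mu_i-\mu_1|$ in this structure. It suffices to bound $\mathbb E|b-a_1|$ and each $R_z(b,a_1)$ with $d$ in place of $\delta$. Indeed, both bounds are concave and nondecreasing in $d$, and the average of $d$ over $H$ is at most $\delta$.

Generate the continuation's messages from random seeds that are independent of $(\sigma,Y)$. Fix the seeds and $\sigma_1$, and examine each other expert's entire signal when she first speaks. This is a query plan with $K\le k$, and its answers determine the new transcript. So $\mu_{A_K}$ refines $b$. By Jensen's inequality, we may fix the seeds and assume that $b=\mu_{A_K}$. The plan may depend on $\sigma_1$.

For $u\in(0,1)$, let $Q(u)$ be the $u$-quantile of $\sigma_1$, and let $v(u)=\mu_1(Q(u))$. The function $v$ is nondecreasing. Whenever $1\in A$ and $i\notin A$, Lemma 3.2 gives
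$$\int_0^1\Gamma_{Q(u')}(i\mid A)\,du'=\Gamma(i\mid A)\le d.$$
Suppose that $v\le y$ on an interval $(u,u+w)\subseteq(0,1)$. Apply Lemma 4.3 with $s=Q(u)$ and $s'=Q(u')$, and average over $u'$ in this interval. Rents are nonnegative, so each of the at most $k$ terms has average at most $d/w$. Therefore
$$\mathbb E[(b-y)_+\mid\sigma_1=Q(u)]\le\frac{kd}{w}.\tag{3}$$

For the first bound, set $v(u)=1$ for $u\ge1$. Then (3) holds with $y=v(u+w)$ for all $w>0$, trivially so if $u+w\ge1$. Hence
$$\mathbb E(b-\mu_1)_+\le\int_0^1\big(v(u+w)-v(u)\big)\,du+\frac{kd}w\le w+\frac{kd}w.$$
The infimum over $w$ is $2\sqrt{kd}$, so $\mathbb E|b-\mu_1|\le4\sqrt{kd}$.

For the second bound, fix $z$ and let $u^*=\Pr[\mu_1\le z]$. Since $\mathbb E[b\mid\sigma_1]=\mu_1$,
$$R_z(b,\mu_1)=\int_0^{u^*}\mathbb E[(b-z)_+\mid\sigma_1=Q(u)]\,du+\int_{u^*}^1\mathbb E[(z-b)_+\mid\sigma_1=Q(u)]\,du.$$
By (3), the first integrand is at most $kd/(u^*-u)$. Reversing all signal orders and replacing $Y$ by $1-Y$ preserves affiliation and $d$. So the second integrand is at most $kd/(u-u^*)$. Both are also at most 1. Thus
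$$R_z(b,\mu_1)\le\int_0^1\min\Big(1,\frac{kd}{|u-u^*|}\Big)du\le2\int_0^{1/2}\min\Big(1,\frac{kd}w\Big)dw=\varphi(2kd).\qquad∎$$

The first bound is optimal up to a constant, and the second up to the logarithm. Appendix C gives the construction.

**Proposition 4.4.** For all positive integers $k,N$, there is an affiliated structure with initial disagreement $\delta=\Theta(1/(kN^2))$, and a continuation as in Theorem 4.1, such that
$$\mathbb E|b-a_1|\ge0.3\sqrt{k\delta}\qquad\text{and}\qquad 2R(b,a_1)\ge\mathbb E(b-a_1)^2\ge k\delta/9.$$

For markets we will need the simpler case in which the experts also agree with Charlie.

**Corollary 4.5.** After any protocol on an affiliated structure, let $e=\mathbb E\big[\max_i\mathbb E[(a_i-m)^2\mid H]\big]$. Then $\mathbb E D_G(Y\|m)\le\mathrm{opt}_k+\omega_G(k\sqrt e)$.

*Proof.* Add Charlie as an expert with a constant signal, and let him play the role of expert 1. Run the competing protocol as a continuation, and let $b$ be his expectation afterwards. Reduce to query plans as above. Lemma 4.3 with $s=s'$ and Lemma 3.2(1) give
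$$\mathbb E[(b-m)_+\mid H]\le k\max_i\mathbb E\big[|a_i-m|\,\big|\,H\big].$$
Hence $R(b,m)\le k\sqrt e$. Conclude as in Corollary 4.2. ∎

## 5. Results for Private Channels

Now place the experts at the vertices of a connected graph. In a *private protocol*, messages travel along edges on a fixed schedule, and only the two endpoints see each message. An expert's messages, and her final expectation $a_i$, depend on her signal and the messages she has seen.

**Theorem 5.1.**

1. Suppose that the graph is a star centered at expert 1. For every affiliated structure and private protocol with $\max_i\mathbb E|a_i-a_1|\le\delta\le1$,
$$\mathbb E(\mu-a_1)^2\le\tfrac32(n-1)\sqrt\delta.$$
2. On every other connected graph, some affiliated structure and private protocol give $a_1=\dots=a_n$ always, yet $\mathbb E(\mu-a_1)^2\ge\frac1{18}$.

In the first case the other experts are accurate too, since $\mathbb E(\mu-a_i)^2\le2\mathbb E(\mu-a_1)^2+2\delta$. Theorem 3.1 does not apply, because they see only part of the transcript.

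*Proof.* (1) Divide $[0,1]$ into $N$ equal intervals. For $i\ge2$, let $c_i\in[N]$ index the interval containing the initial expectation $\mu_i$. This is a nondecreasing function of $\sigma_i$.

We first show that $\sigma_1$ and these indices nearly determine $\mu$. Let $g_i=\mathbb E[Y\mid\sigma_1,\dots,\sigma_i,c_{i+1},\dots,c_n]$. Conditional on $c_i$, the structure with these $n$ signals is affiliated, and expert $i$'s expectation is still $\mu_i$. Apply Proposition 2.3(1), inequality (1), and Lemma 3.2(1) with $g$ the midpoint of interval $c_i$. This gives $\mathbb E(g_i-g_{i-1})^2\le\frac1{2N}$. Martingale increments are orthogonal, so
$$\mathbb E(\mu-g_1)^2\le\frac{n-1}{2N}.\tag{4}$$

Next we show that expert 1 would gain little from learning the indices. She sees the whole transcript $H$. Let $b=\mathbb E[Y\mid H,\sigma_1,c_2,\dots,c_n]$. A private protocol is a protocol whose speakers ignore some messages. So, conditional on $(H,\sigma_1)$, the structure with signals $c_2,\dots,c_n$ is affiliated.

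Within this structure, let $f_i(c)=\mathbb E[Y\mid c_i=c]$, and let $c_i'$ be an independent copy of $c_i$. As $f_i$ is nondecreasing and the indices are integers,
$$\Gamma(i\mid\emptyset)=\mathbb E(f_i(c_i)-f_i(c_i'))_+\le\tfrac12\mathbb E\big[(f_i(c_i)-f_i(c_i'))(c_i-c_i')\big]=\mathrm{Cov}(Y,c_i).$$
Reveal the indices one at a time, using (1) and Lemma 3.2(2), and then average over $(H,\sigma_1)$:
$$\mathbb E(b-a_1)^2\le\sum_{i\ge2}\mathbb E\,\mathrm{Cov}(Y,c_i\mid H,\sigma_1)=\sum_{i\ge2}\mathbb E\big[(Y-a_1)\big(c_i-\tfrac{N+1}2\big)\big].$$
Expert $i$ knows $c_i$, so we may replace $Y$ by $a_i$ in the $i$th term. The sum is then at most $(n-1)N\delta/2$.

Since $b$ refines both $g_1$ and $a_1$, combining this with (4) gives
$$\mathbb E(\mu-a_1)^2\le\frac{n-1}2\Big(\frac1N+N\delta\Big).$$
Take $N=\lceil\delta^{-1/2}\rceil$, or let $N\to\infty$ if $\delta=0$.

(2) A connected graph that is not a star either contains a path on four vertices or is a triangle.

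Given a path $1,2,3,4$, give these experts independent fair bits and all others constant signals. Let
$$Y=(\sigma_1\wedge\sigma_4)\vee(\sigma_2\wedge\sigma_3).\tag{5}$$
Expert 1 sends her bit to 2, and expert 4 sends hers to 3. Experts 2 and 3 then tell each other whether the two bits they hold differ. If both pairs differ, this fact alone is relayed to everyone. Otherwise they exchange their bits and relay $Y$ to everyone. In the first case, which has probability $\frac14$, $Y$ indicates whether $\sigma_1=\sigma_4$, and every expectation is $\frac12$. So the experts always agree, and their squared error is $\frac1{16}$.

On a triangle, take independent uniform signals in $\{0,1,2\}$. Let $Y=0$ if their sum is below 3, and $Y=1$ if it is above 3. Let $Y$ be 1 on the even permutations of $(0,1,2)$, 0 on the odd ones, and $\frac12$ on $(1,1,1)$. Then $Y$ is nondecreasing.

The experts run the standard private summation protocol. Expert 1 sends a uniform residue modulo 7 around the triangle, and each of the others adds her own signal to it. Expert 1 then recovers and announces the sum of all three signals. Each expert learns only this sum. If it is not 3, everyone knows $Y$. If it is 3, every expectation is $\frac12$. The squared error is $\frac6{27}\cdot\frac14=\frac1{18}$. ∎

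## 6. Connections to Markets

We now let the experts trade in a market scoring rule [Han03]. Assume that $D_G(y\|x)\ge(y-x)^2$, which holds for the quadratic and logarithmic rules. Prices lie in a finite set $\Pi\subset(0,1)$; for the quadratic rule we also allow $\Pi=[0,1]$. Write $L(p)=D_G(Y\|p)$.

The market opens at a price $p_0\in\Pi$. In each round $t=1,2,\dots$, the experts act publicly in order. Each may pass, or *trade* by changing the current price $p$ to another price $p'$. A trade in round $t$ pays
$$\gamma^{t-1}\big(L(p)-L(p')-c\big),$$
where $c\ge0$ is a fee and $\gamma\in(0,1]$ is a discount factor. We require $c>0$ or $\gamma<1$. When $\gamma=1$, an expert's utility is the limit inferior of her expected cumulative payoff. Equilibria exist at least when $\Pi$ is finite and $\gamma<1$ [FL83].

Let $p_t$ be the price after round $t$, and put
$$M=\max_yD_G(y\|p_0),\qquad\kappa=c+\max_x\min_{p\in\Pi}D_G(x\|p).$$
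Thus $\kappa$ is the fee plus the worst loss from rounding to an allowed price.

**Theorem 6.1.** Let the information structure be affiliated. The following hold in every Bayes–Nash equilibrium, pure or mixed, and for every $k$.

1. If $c>0$, the expected total number of trades is at most $M/c$, and the final price satisfies
$$\mathbb EL(p_\infty)\le\mathrm{opt}_k+\kappa+\omega_G(k\sqrt\kappa).$$
2. If $\gamma<1$, then for every $T\ge1$,
$$(1-\gamma)\sum_{s\ge1}\gamma^{s-1}\,\mathbb EL(p_{T+s})\le\mathrm{opt}_k+\kappa+\omega_G\Big(k\sqrt{\kappa+\tfrac{M}{(1-\gamma)T}}\Big).$$

For example, take the quadratic rule, a fee $c=(\alpha/5k)^2$ with $\alpha\le1$, and prices fine enough that $\kappa\le2c$. Every equilibrium makes $O(k^2/\alpha^2)$ trades in expectation and ends with error at most $\mathrm{opt}_k+\alpha$. With no fee and $\Pi=[0,1]$, part (2) with $k=n$ shows that prices converge to $\mu$ in mean square.

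The theorem covers the security (5), which is not separable in the sense of [Ost12]. Indeed, under the prior that is uniform on the four profiles where both pairs differ, every trader expects $\frac12$ although $Y$ is not constant.

*Proof.* **The number of trades.** Let $N_T$ be the number of trades in the first $T$ rounds.

Suppose that $\gamma=1$. The expected payoffs through round $T$ sum to at most $M-c\,\mathbb EN_T$. Each expert can secure zero by passing, so $c\,\mathbb EN_\infty\le M$. Payoffs therefore converge absolutely and in mean. The same is true of the deviations used below, which make at most one further trade.

For any $\gamma$, each expert's expected future payoff given the public history is almost surely nonnegative. Otherwise she would gain by passing forever from the histories where it is negative.

Now suppose that $\gamma<1$. Let $W_t$ be the total expected payoff after round $t$, divided by $\gamma^t$. Then $0\le W_t\le\mathbb EL(p_t)$, and
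$$W_t=\mathbb E\big[L(p_t)-L(p_{t+1})-c(N_{t+1}-N_t)\big]+\gamma W_{t+1}.$$
Summing over $t<T$ gives $c\,\mathbb EN_T\le\mathbb EL(p_0)-\mathbb EL(p_T)+\gamma W_T\le M$. So whenever $c>0$, trading almost surely stops.

**Equilibrium forces agreement.** Let $H_t$ be the history after round $t$. Let $m_t$ and $a_{i,t}$ be the expectations of Charlie and expert $i$ at that time. Put
$$\ell_t=\mathbb ED_G(Y\|m_t),\qquad e_t=\mathbb E\big[\max_i\mathbb E[(a_{i,t}-m_t)^2\mid H_t]\big].$$
Let $\Lambda_t=(1-\gamma)\sum_{s\ge1}\gamma^{s-1}L(p_{t+s})$ if $\gamma<1$, and $\Lambda_t=L(p_\infty)$ if $\gamma=1$.

Consider expert $i$'s turn in round $t+1$. Let $H'$ be the history, $p$ the current price, and $a'=\mathbb E[Y\mid H',\sigma_i]$. Measure payoffs in units of $\gamma^t$. By telescoping, the future payoffs of all experts sum to at most $L(p)-\Lambda_t$. Given $H'$, each of the others expects at least zero.

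Expert $i$ could set the price to the best rounding of $a'$ and then pass forever. So she expects at least $\mathbb E[L(p)-D_G(Y\|a')\mid H']-\kappa$. Together these bounds give
$$\mathbb E[\Lambda_t\mid H']\le\mathbb E[D_G(Y\|a')\mid H']+\kappa.$$
Since $a'$ refines $a_{i,t}$, which refines $m_t$, the Pythagorean theorem yields
$$\mathbb E[\Lambda_t\mid H_t]\le\mathbb E[D_G(Y\|m_t)\mid H_t]-\mathbb E[(a_{i,t}-m_t)^2\mid H_t]+\kappa.$$
This holds for every $i$. Choosing $i$ as a function of $H_t$ and taking expectations,
$$e_t+\mathbb E\Lambda_t\le\ell_t+\kappa.\tag{6}$$

**Agreement implies accuracy.** The first $t$ rounds of equilibrium play form a protocol, with passes counted as messages. Corollary 4.5 gives
$$\ell_t\le\mathrm{opt}_k+\omega_G(k\sqrt{e_t}).\tag{7}$$
The sequence $\ell_t$ is nonincreasing and lies in $[0,M]$. Also $\mathbb EL(p_t)\ge\ell_t$, because $p_t$ is determined by $H_t$.

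For part (1), we have $\mathbb E\Lambda_t\ge\lim_s\ell_s$, so (6) gives $\limsup_te_t\le\kappa$. By bounded convergence, $\mathbb E\Lambda_t\to\mathbb EL(p_\infty)$. Letting $t\to\infty$ in (6) and (7) proves the claim.

For part (2), note that $\sum_{t=0}^{T-1}(\ell_t-\ell_{t+s})\le sM$. Then (6) gives
$$\sum_{t=0}^{T-1}e_t\le T\kappa+(1-\gamma)\sum_{s\ge1}\gamma^{s-1}sM=T\kappa+\frac M{1-\gamma}.$$
So some $t<T$ has $e_t\le\kappa+M/((1-\gamma)T)$. For this $t$, we have $\mathbb E\Lambda_T\le\ell_T+\kappa\le\ell_t+\kappa$, and (7) finishes the proof. ∎

**Remark 6.2.** The dependence on the fee is tight up to a logarithm. Use the quadratic rule with $\Pi=[0,1]$, $p_0=\mathbb EY$ and $c=4^{-w}$. Give independent fair bits to $k=jw$ experts, arranged in $j\le2^{w-1}$ blocks of size $w$. Let $Y$ indicate that some block is all ones. Then $|\mu_i-\mathbb EY|\le2^{-w}$, so a lone trader cannot earn more than her first fee, and always passing is an equilibrium. Here $\mathrm{opt}_k=0$, while the price has error $\mathrm{Var}(Y)\ge j2^{-w}/4=k\sqrt c/(4w)$.

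Theorem 6.1 does not say that traders are honest. It says that whatever they do in equilibrium is an agreement protocol, and that affiliation makes the agreement accurate. We leave open whether the logarithm in Theorem 4.1 can be removed, and whether some other prior-free market can match $\mathrm{opt}_k$ with $o(k^2)$ trades.

## References

[Aar05] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[AD78] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 43, 1978.

[Aum76] R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

[BLT20] G. Blanc, J. Lange and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. arXiv:2006.00743.

[CGG+25] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth and M. Shi. Collaborative prediction: tractable information aggregation via agreement. 2025.

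[CW16] Y. Chen and B. Waggoner. Informational substitutes. *FOCS*, 2016. arXiv:1703.08636.

[DRT19] H. Duminil-Copin, A. Raoufi and V. Tassion. Sharp phase transition for the random-cluster and Potts models via decision trees. *Annals of Mathematics* 189, 2019.

[DS08] S. Dimitrov and R. Sami. Non-myopic strategies in prediction markets. *EC*, 2008.

[EMW83] R. Engelbrecht-Wiggans, P. Milgrom and R. Weber. Competitive bidding and proprietary information. *Journal of Mathematical Economics* 11, 1983.

[FL83] D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory* 31, 1983.

[FNW21] R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. arXiv:2111.03278.

[Han03] R. Hanson. Combinatorial information market design. *Information Systems Frontiers* 5, 2003.

[KR80] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10, 1980.

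[KS22] Y. Kong and G. Schoenebeck. False consensus, information theory, and prediction markets. arXiv:2206.02993.

[Mil04] P. Milgrom. *Putting Auction Theory to Work*. Cambridge University Press, 2004.

[MP26] M. Mihailescu and R. Peled. Entropic repulsion to the middle layer. arXiv:2609.07578.

[MW82a] P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.

[MW82b] P. Milgrom and R. Weber. The value of information in a sealed-bid auction. *Journal of Mathematical Economics* 10, 1982.

[OSSS05] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

[Ost12] M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica* 80, 2012.

## A. Details Omitted From Section 2

*Proof of Proposition 2.3.* Since $\mathbb E[b-a\mid a]=0$, we have $\mathbb E(b-a)_+=\frac12\mathbb E|b-a|$ and $\mathbb E(b-a)^2=\mathbb E[b(b-a)]\le\mathbb E(b-a)_+$. Also $(b-z)_+-(a-z)_+\le(b-a)_+$. This proves (1).

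Since $a$ and $b$ have the same mean, $R_z$ also equals $\mathbb E(z-b)_+-\mathbb E(z-a)_+$. The two formulas show that $R_z\le\min(z,1-z)$. Up to an affine function of $x$,
$$G(x)=\int_{(0,1/2)}(z-x)_+\,dG'(z)+\int_{[1/2,1)}(x-z)_+\,dG'(z).$$
Therefore $\mathbb ED_G(b\|a)=\mathbb EG(b)-\mathbb EG(a)=\int R_z\,dG'(z)\le\omega_G(R(b,a))$. ∎

*Proof of Proposition 2.4.* The inequality in Definition 2.1 survives multiplying $P$ by a nonnegative function of one coordinate. Conditioning on an event about one signal has this effect. So does conditioning on a message: Bayes' rule multiplies the current posterior by the message's likelihood, which is a function of the speaker's signal. (For real-valued messages, take densities with respect to the sum of her finitely many message distributions.) Neither operation changes $\mu$. This proves (1).

For the rest we use the four functions theorem [AD78]. It concerns nonnegative functions on a finite distributive lattice with $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$. It states that for all subsets $X,X'$,
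$$f_1(X)f_2(X')\le f_3(X\vee X')f_4(X\wedge X').$$
Here $f(X)=\sum_{x\in X}f(x)$, and $X\vee X'$ and $X\wedge X'$ are the sets of pairwise joins and meets.

Assume without loss of generality that $\phi,\psi\ge0$. Let $h$ apply a nondecreasing function to each coordinate, so that $h$ preserves joins and meets. Take $X=h^{-1}(c)$ and $X'=h^{-1}(c')$.

With the functions $(P,P,P,P)$, the theorem gives the inequality of Definition 2.1 for $h(\sigma)$. With $(\phi P,P,\phi P,P)$ and $c\le c'$, it gives $\mathbb E[\phi\mid h=c]\le\mathbb E[\phi\mid h=c']$. Taking $\phi=\mu$ proves (2), and letting $h$ erase the coordinates outside $A$ proves (3). Finally, the functions $(\phi P,\psi P,\phi\psi P,P)$ on the whole lattice give (4). ∎

## B. Details Omitted From Section 3

*Proof of Proposition 3.5.* One direction follows from Proposition 2.4(1) and Lemma 3.2(2).

For the other, a positive $P$ satisfies the inequality of Definition 2.1 if it does so for all pairs of profiles that differ in two coordinates [KR80]. So if it fails, there is a rectangle on which two signals $\sigma_i,\sigma_j$ take two values each and are negatively correlated, while the other signals are fixed. Call the two values 0 and 1, and let $Y$ indicate that both signals are at least 1. On this rectangle,
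$$\Gamma(i\mid\{j\})=\Pr[Y=1]\Pr[\sigma_i=0\mid\sigma_j=1]>\Pr[Y=1]\Pr[\sigma_i=0]=\Gamma(i\mid\emptyset).\qquad∎$$

## C. Details Omitted From Section 4

*Proof of Lemma 4.3.* Following [DRT19], we generate the signals from uniform random variables and replace these variables one at a time.

**Sampling.** Let $x_1$ be a value of $\sigma_1$ of positive probability, let $\pi=(\pi_1,\dots,\pi_{n-1})$ be an ordering of $\{2,\dots,n\}$, and let $w\in(0,1)^{n-1}$. Define a profile $x=\Phi(x_1,\pi,w)$ one coordinate at a time: $x_{\pi_t}$ is the $w_t$-quantile of $\sigma_{\pi_t}$ conditional on the coordinates already defined. This profile lies in the support of $P$. For fixed $\pi$, it has two further properties.

- If $w$ is uniform, then $x$ has the law of $\sigma$ given $\sigma_1=x_1$.
- $\Phi$ is nondecreasing in $(x_1,w)$. This follows by induction on $t$, since by Proposition 2.4(3) conditional quantiles are nondecreasing in the conditioning values.

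**The hybrids.** Let $U,V$ be independent and uniform on $(0,1)^{n-1}$. Run the plan with $\sigma_1=s$, answering its $t$th query with the conditional $U_t$-quantile. This run has the correct law given $\sigma_1=s$.

Let $\pi$ list $i_1,\dots,i_K$, followed by the remaining experts in increasing order. Write $A_t=\{1,\pi_1,\dots,\pi_t\}$ for all $t$. Both $\pi_t$ and the event $\{t\le K\}$ are determined by $U_1,\dots,U_{t-1}$.

For $0\le t\le n-1$, define
$$W^t_j=\begin{cases}U_j&\text{if }t<j\le K,\\V_j&\text{otherwise,}\end{cases}\qquad Z^t=\Phi(s',\pi,W^t),\qquad X=\Phi(s,\pi,W^0).$$
The profile $X$ contains the answers that the plan received, so the plan's estimate is $b=\mu_{A_K}(X)$.

Conditional on $U$, both $\pi$ and $K$ are fixed and $V$ is uniform. Since $W^{n-1}=V$,
$$\mathbb E[\mu(X)\mid U]=b,\qquad\mathbb E[\mu(Z^{n-1})\mid U]=\mu_1(s').$$
Also $X\le Z^0$, because $s\le s'$. By Jensen's inequality and the monotonicity of $\mu$,
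$$\mathbb E(b-\mu_1(s'))_+\le\mathbb E\big(\mu(Z^0)-\mu(Z^{n-1})\big)_+\le\sum_{t=1}^{n-1}\mathbb E\big(\mu(Z^{t-1})-\mu(Z^t)\big)_+.\tag{8}$$

**One step.** If $t>K$, then $W^{t-1}=W^t$. If $t\le K$, these vectors differ only in position $t$, where they equal $U_t$ and $V_t$ respectively. By monotonicity, the $t$th term of (8) equals
$$\mathbb E\big[\mathbf 1\{t\le K,\ U_t>V_t\}\,\big(\mu(Z^{t-1})-\mu(Z^t)\big)\big].\tag{9}$$

Let $\mathcal F_j$ be generated by $U_1,V_1,\dots,U_j,V_j$. For $j>t$, the common entry $W^{t-1}_j=W^t_j$ is either $U_j$ or $V_j$, and $\mathcal F_{j-1}$ determines which. This entry is therefore uniform given $\mathcal F_{j-1}$. Moreover, $\mathcal F_{j-1}$ determines $\pi_j$ and the coordinates of both profiles in $A_{j-1}$.

It follows that, for $Z$ equal to $Z^{t-1}$ or $Z^t$, the sequence $(\mu_{A_j}(Z))_{j\ge t}$ is a martingale with respect to $(\mathcal F_j)$. In particular, $\mathbb E[\mu(Z)\mid\mathcal F_t]=\mu_{A_t}(Z)$. The indicator in (9) is $\mathcal F_t$-measurable, so (9) is at most
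$$\mathbb E\Big[\mathbf 1\{t\le K\}\,\big(\mu_{A_t}(Z^{t-1})-\mu_{A_t}(Z^t)\big)_+\Big].$$

Now condition only on $U_1,\dots,U_{t-1}$, with $t\le K$. This fixes $\pi_1,\dots,\pi_t$. The two profiles agree on $A_{t-1}$, where they are generated from $s'$ and $V_1,\dots,V_{t-1}$. These coordinates thus have the law of $\sigma_{A_{t-1}}$ given $\sigma_1=s'$. The variables $U_t$ and $V_t$ then produce two conditionally independent values of $\sigma_{\pi_t}$. By the definition of rent, the conditional expectation of the positive part is $\Gamma_{s'}(\pi_t\mid A_{t-1})$. Summing over $t$ in (8) proves the lemma. ∎

*Proof of Proposition 4.4.* Let $\Theta$ be uniform on $\{0,\dots,N-1\}$, and let expert 1 see $\Theta$. The other experts form $N$ groups of size $k$, one group for each value of $\Theta$. Each of them sees $(\Theta,x_i)$, ordered lexicographically, where the $x_i$ are independent bits of mean $\frac1{2k}$, independent of $\Theta$. Let $B$ be the OR of the bits in group $\Theta$, and let $Y=(\Theta+B)/N$.

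Two profiles in the support with different values of $\Theta$ are comparable, and given $\Theta$ the signals are independent. Also $Y$ is nondecreasing on the support. So the structure is affiliated.

Put $q=\Pr[B=1]=1-(1-\frac1{2k})^k\in[\frac38,\frac12]$. An expert $i\ge2$ differs from expert 1 only when $\Theta$ names her group. Hence $\mathbb E|\mu_i-\mu_1|=(1-q)/(kN^2)$, and
$$\frac1{2kN^2}\le\delta\le\frac2{kN^2}.$$

In the continuation, expert 1 announces $\Theta$, and group $\Theta$ reveals its bits. Then $b=Y$, so
$$\mathbb E|b-a_1|=\frac{2q(1-q)}N\ge\frac{15}{32N}\ge0.3\sqrt{k\delta},\qquad\mathbb E(b-a_1)^2=\frac{q(1-q)}{N^2}\ge\frac{15}{64N^2}\ge\frac{k\delta}9.$$
Finally, $\mathbb E(b-a_1)^2\le2R(b,a_1)$ by Proposition 2.3(2). ∎
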